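\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\cube}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Resolution-Complete Algorithms for Safety Falsification beyond Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safety, over an infinite time horizon, of discrete-time linear systems with bounded inputs. Given $l<1$, a resolution-complete algorithm must stop with a violation that uses inputs of amplitude at most $1$, or with a guarantee that amplitude $l$ causes none. Bhatia and Frazzoli proposed such algorithms for stable, controllable systems with polyhedral data. We give one for all controllable systems without state constraints, stable or not, with a bounded semialgebraic initial set and any semialgebraic unsafe set. Controllability and boundedness are needed only at eigenvalues whose argument is an irrational multiple of $\pi$. The result extends to hybrid systems with bounded initial sets and guards, if each location either has no invariant and is controllable within its dwell time, or is fully actuated and meets a boundedness condition. Without these conditions on the locations the problem is undecidable. Finally, for a system without switching or state constraints that starts at the origin, and a polyhedral unsafe set (bounded, unless the system is stable), we give a Monte Carlo algorithm whose running time is polynomial in the size of the data and in $1/(1-l)$.
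\end{abstract}

\section{Introduction}
\subsection{Background}
A system is unsafe if some admissible input drives it from an initial state into a given unsafe set. For a linear system and a fixed horizon this is a finite feasibility problem. Over an infinite horizon, a search through longer and longer trajectories finds any violation, but it does not tell us when to give up. Exact stopping rules are known in restricted cases. For example, Fijalkow et al.~\cite{FOPSW} decide whether a polytope is reachable from the origin when the system matrix is stable and one of its powers has real spectrum. A common remedy is to allow a small gap between the system that is falsified and the system that is certified. On bounded state spaces this leads to finite abstractions and terminating algorithms~\cite{Fr,Liu}.

\subsection{Sampling-based algorithms for safety falsification}
Bhatia and Frazzoli~\cite{BF} place the gap in the input amplitude alone. A counter example must then be a true trajectory that ends in the true unsafe set, while safety is certified for inputs of a slightly smaller amplitude $l$. They call this guarantee \emph{resolution completeness}. Their main theorem asserts it for two algorithms, one for hybrid systems and one for continuous systems that start at the origin. Both explore a grid on the state space. Controllability makes a whole cell reachable once one of its points is reachable at amplitude $l$, and stability makes the grid finite.

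This approach has two limitations. Stability excludes plants as basic as a double integrator or an undamped oscillator, whose trajectories may reach the unsafe set far outside any grid fixed in advance. Also, the number of cells is exponential in the dimension.

\subsection{Contributions of the paper and relation to other approaches}
Our main result, Theorem~\ref{thm:main}, addresses both limitations.

First, for continuous systems without state constraints, we remove stability and allow any semialgebraic unsafe set. Controllability, and boundedness of the initial set, are required only at eigenvalues whose argument is an irrational multiple of $\pi$.

Second, we treat hybrid systems with bounded initial sets and guards. A location without an invariant may have any system matrix, provided it is controllable within its dwell time. A location with an invariant must be fully actuated and meet one of three boundedness conditions, of which stability is one. This class contains the $k$-step systems that the algorithms of~\cite{BF} search. Some restriction of this kind is unavoidable. If guards and invariants act at every step, the hypotheses of~\cite[Theorem~1]{BF} admit no resolution-complete algorithm for amplitude-bounded inputs (Proposition~\ref{prop:undec}).

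Third, for continuous systems that start at the origin, we replace the grid by one randomly sampled linear program of polynomial size. The unsafe set is a polyhedron, which must be bounded unless the system is stable. The answer is correct with any prescribed confidence. In contrast, the size of the approximations in~\cite{RKKM,EGR} depends on the stability margin, which can be exponentially small in the size of the data.

The closest results that do not assume stability are due to D'Costa et al.~\cite{DC} and Karimov~\cite{Ka}. The former decide, for diagonalizable matrices, whether a semialgebraic set is reachable under \emph{every} positive disturbance bound. They change the shape of the input set at the cost of a constant factor, so their method does not separate amplitude $l$ from amplitude $1$. The latter approximates the safety margin for any matrix, but perturbs only the initial state. We take from these papers the factorization into a scaling and a rotation, and the use of eventual signs of exponential polynomials. To handle persistent inputs at arbitrary resolution, we prove an effective discrete-time version of Ovseevich's theorem on limit shapes of reachable sets~\cite{Ov}; the splitting and averaging in its proof follow his ideas. The cell argument comes from~\cite{BF}. The polynomial-time algorithm combines an inequality of the type proved by Borwein and Erd\'elyi~\cite{BE} with the sampling method for subspaces of $L_1$~\cite{Sch}. Such inequalities are used to sample Fourier-sparse signals in~\cite{EMM}.

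Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:idea} outlines the method. Section~\ref{sec:cond} states the assumptions and finds the limit shape. Section~\ref{sec:sampling} develops two sampling methods, which Section~\ref{sec:alg} turns into algorithms and a proof of the main theorem. Section~\ref{sec:limits} examines the need for the assumptions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the infinity norm and its operator norm, $\cube=[-1,1]^n$ and $U=[-1,1]^m$. A matrix is \emph{stable} if its spectral radius is less than $1$. Semialgebraic sets are given by formulas with rational coefficients. We freely use effective quantifier elimination over the reals and exact computation with algebraic numbers~\cite{BPR}.

\begin{definition}[Hybrid system]
A hybrid system $H$ has finitely many locations $q$. Each has rational matrices $A_q,B_q$ of sizes $n\times n$ and $n\times m$, an integer dwell time $k_q\ge1$, and semialgebraic subsets $\cI_q,\cS_q,\cT_q,\cG_{qq'}$ of $\reals^n$. These are the invariant, the initial set, the unsafe set and the guards.
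\end{definition}

A trajectory is a finite sequence of states $(q,x)$ with $x\in\cI_q$, the first of which has $x\in\cS_q$. Each move is a \emph{step} $x\mapsto A_qx+B_qu$, or a \emph{jump} $(q,x)\mapsto(q',x)$ with $x\in\cG_{qq'}$. A stay in $q$ that ends in a jump must have either no steps or at least $k_q$ steps. For $k_q=1$ this is no restriction, and we obtain the semantics of~\cite{BF}. A trajectory has \emph{amplitude} $l$ if all its inputs lie in $lU$.

\begin{definition}[Reachable set]
$\cR(l)$ is the set of final states of trajectories of amplitude $l$, and $\cT=\{(q,x):x\in\cT_q\}$. A counter example is a trajectory of amplitude $1$ that ends in $\cT$.
\end{definition}

\begin{definition}[Resolution completeness]
An algorithm is resolution-complete for a class of systems if, for every $H$ in the class and every rational $l\in(0,1)$, it stops with a counter example or with the correct statement that $\cR(l)\cap\cT=\emptyset$.
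\end{definition}

This is the notion of~\cite{BF} for the input families used there, except that we certify all of $\cR(l)$ rather than its interior.

A \emph{continuous system} has one location, no jumps and invariant $\reals^n$. For such a system we drop $q$. The states reachable in exactly $N$ steps then form the set
\[
\cR_N(l)=A^N\cS+lZ_N,\qquad Z_N=\sum_{t=0}^{N-1}A^tBU .
\]
The controllable subspace $V$ is the span of the columns of all $A^tB$.

\section{Basic Idea}\label{sec:idea}
It suffices to find sets $X_N$ with $\cR_N(l)\subseteq X_N\subseteq\cR_N(1)$ that can be tested against $\cT$ for all large $N$ at once. There are two obstacles. The polytope $Z_N$ has an unbounded number of generators, and $A^N$ may rotate without ever repeating.

We remove the first by showing that $Z_N$ is, up to a factor $1\pm\eps$, an explicit linear image of one fixed polytope. We remove the second by rounding the rotation in $A^N$ to one of finitely many samples, and paying for the error with the spare amplitude. For each sample, the test then has the same outcome for all $N$ beyond a computable point. The grid thus moves from the state space to the group of rotations, which is compact whether or not $A$ is stable. For hybrid systems, this test links the cells of a grid that covers the guards.

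For a system that starts at the origin, only the stable part of $A$ limits the reachable set. There we sample time steps, and polynomially many suffice.

\section{Conditions for Resolution-Complete Safety Falsification}\label{sec:cond}
This section lists our assumptions and then determines the asymptotic shape of $Z_N$, for which no assumption is needed.

\subsection{Assumptions}
For a continuous system, write $\reals^n=E\oplus E'$. Here $E$ is the real spectral subspace of $A$ for the eigenvalues $\mu\ne0$ such that $\mu/|\mu|$ is not a root of unity, and $E'$ belongs to the other eigenvalues.

\begin{assumption}[Continuous systems]\label{as:cont}
$E\subseteq V$, and the projection of $\cS$ on $E$ along $E'$ is bounded.
\end{assumption}

This holds for every controllable system with bounded $\cS$. It also holds, for all $B$ and $\cS$, if some positive power of $A$ has real spectrum.

For a hybrid system, let $\Gamma_q=[B_q\;A_qB_q\;\cdots\;A_q^{k_q-1}B_q]$.

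\begin{assumption}[Hybrid systems]\label{as:hyb}
All initial sets and guards are bounded, and each location is of one of the following two types.
\begin{itemize}
\item \emph{Free:} $\cI_q=\reals^n$ and $\rank\Gamma_q=n$.
\item \emph{Confined:} $k_q=1$, $\rank B_q=n$, and at least one of these conditions holds: $\cI_q$ is bounded; $A_q$ is stable; $\cT_q$ is bounded and $A_q$ has no eigenvalue of modulus $1$.
\end{itemize}
\end{assumption}

The algorithms of~\cite{BF} advance $k$ steps at a time, with $k$ meant to give the $k$-step input matrix full row rank. In the resulting $k$-step system every location is stable and fully actuated, and hence confined.

\subsection{Scaling and rotation}
Fix a pair $(A,B)$. Let $D$ act as $\mu/|\mu|$ on the generalized eigenspace of each eigenvalue $\mu\ne0$ of $A$, and as the identity on that of $0$. Put $C=AD^{-1}$. Both matrices are real, have algebraic entries and are polynomials in $A$. The eigenvalues of $C$ are nonnegative.

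Let $\Theta$ be the closure of $\{D^t:t\in\naturals\}$, a compact abelian group. By theorems of Kronecker and Masser, $\Theta$ has a computable semialgebraic description, and every tail of the sequence $D^t$ is dense in it~\cite[Lemma~6]{Ka}. For rational $\eta>0$ we can therefore find, by trial, an integer $Q(\eta)$ such that
\begin{equation}\label{eq:net}
\text{every }g\in\Theta\text{ satisfies }\|g-D^i\|\le\eta\text{ for some }0\le i<Q(\eta).
\end{equation}

Split $V=V_s\oplus V_c\oplus V_u$ according to whether $|\mu|$ is less than, equal to or greater than $1$. Split $B=B_s+B_c+B_u$ accordingly. On $V_c$ the matrix $C$ is unipotent, so $C=e^L$ there, with $L$ nilpotent and commuting with $D$. In each complex eigenspace of $D|_{V_c}$, choose a basis of Jordan chains $v,Lv,L^2v,\dots$, compatibly with conjugation. Grouping the vectors by their position in the chain gives real subspaces
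\[
V_c=V_0\oplus V_1\oplus\cdots,\qquad LV_j=V_{j+1},\qquad DV_j=V_j .
\]
For $N\ge1$ and $g\in\Theta$, define an invertible map of $V$ by
\[
W_N(g)=I\text{ on }V_s,\qquad W_N(g)=N^{j+1}I\text{ on }V_j,\qquad W_N(g)=C^Ng\text{ on }V_u .
\]
Put $W_N=W_N(D^N)$, which equals $A^N$ on $V_u$. On $V_c$ we have $W_N^{-1}L=N^{-1}LW_N^{-1}$, and hence
\begin{equation}\label{eq:commute}
W_N^{-1}C^t=e^{(t/N)L}W_N^{-1}\quad\text{on }V_c .
\end{equation}

\subsection{The limit shape}
Constants in $O(\cdot)$ are computable from the data. In particular, we obtain geometric decay bounds for a stable matrix by finding a power of norm at most $1/2$.

\begin{proposition}\label{prop:shape}
For every pair $(A,B)$, the sets $W_N^{-1}Z_N$ converge in Hausdorff distance, at a computable rate, to a symmetric compact convex set $K\subseteq V$. The origin is an interior point of $K$ relative to $V$. Moreover, $K$ contains $K_s=\sum_{t\ge0}A^tB_sU$.
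\end{proposition}

\begin{proof}
We prove uniform convergence of the support functions over row vectors $p$ with $\|p\|_1\le1$. The support function of $W_N^{-1}Z_N$ is
\[
h_N(p)=\sum_{t<N}\|y^s_t+y^c_t+y^u_t\|_1,
\]
where $y^s_t=pA^tB_s$, $y^c_t=pW_N^{-1}A^tB_c$ and $y^u_t=pA^{t-N}B_u$. Negative powers of $A$ are taken on $V_u$. For a computable $\theta\in(0,1)$ we have $y^s_t=O(\theta^t)$ and $y^u_t=O(\theta^{N-t})$. Let $B_0$ be the $V_0$-component of $B_c$. Then $W_N^{-1}B_c=B_0/N+O(N^{-2})$, and \eqref{eq:commute} gives
\[
\|y^c_t\|_1=\frac1N\phi(D^t,t/N)+O(N^{-2}),\qquad \phi(g,\tau)=\|p\,g\,e^{\tau L}B_0\|_1 .
\]
The function $\phi$ is bounded and Lipschitz on $\Theta\times[0,1]$, with computable constants independent of $p$.

\emph{Separating the three parts.} The norm of a sum of three vectors differs from the sum of their norms by at most twice the sum of any two of the norms. Let $1\le r\le N/2$. Apply this with $y^c_t,y^u_t$ for $t<r$, with $y^s_t,y^c_t$ for $t\ge N-r$, and with $y^s_t,y^u_t$ in between. We obtain
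\begin{equation}\label{eq:split}
h_N(p)=h_s(p)+h_u(p)+\frac1N\sum_{t<N}\phi(D^t,t/N)+O(\theta^r+r/N),
\end{equation}
where $h_s(p)=\sum_{t\ge0}\|pA^tB_s\|_1$ and $h_u(p)=\sum_{t\ge1}\|pA^{-t}B_u\|_1$.

\emph{Averaging.} Fix $\tau$, $\eta$, $Q=Q(\eta)$ and a block length $R$. Put $\Phi(g)=R^{-1}\sum_{t<R}\phi(gD^t,\tau)$. Shifting the sum shows that $\Phi(D^i)=\Phi(I)+O(Q/R)$ for $i<Q$. By \eqref{eq:net} and the Lipschitz bound, $\Phi$ varies by $O(\eta+Q/R)$ over $\Theta$. So it is everywhere that close to its mean for the Haar probability measure, which is $\int_\Theta\phi(g,\tau)\,dg$. Now cut the times $t<N$ into blocks of length $R$ and a shorter remainder, and freeze $t/N$ on each block. This yields
\begin{equation}\label{eq:avg}
\frac1N\sum_{t<N}\phi(D^t,t/N)=h_c(p)+O(\eta+Q/R+R/N),
\end{equation}
where $h_c(p)=\int_0^1\!\int_\Theta\phi(g,\tau)\,dg\,d\tau$. Choose $r$ and $\eta$, then $R$, and then a lower bound on $N$. In this way the errors in \eqref{eq:split} and \eqref{eq:avg} fall below any given tolerance. The limit $h=h_s+h_c+h_u$ is the support function of a symmetric compact convex set $K\subseteq V$. Since $h\ge h_s$, we have $K\supseteq K_s$.

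\emph{The interior.} Suppose $h(p)=0$. The columns of the matrices in $h_s$ and $h_u$ span $V_s$ and $V_u$, so $p$ vanishes on both. Haar measure has full support, so $\phi$ vanishes identically. Expanding in $\tau$ gives $pL^jD^tB_0=0$ for all $j$ and $t$. The columns of the $A^tB_c$ span $V_c$, so their $V_0$-components, which are the columns of the $D^tB_0$, span $V_0$. Thus $p$ vanishes on each $L^jV_0=V_j$, and so on $V$. Hence $K$ spans $V$. A symmetric convex set that spans $V$ is a neighborhood of $0$ in $V$.
\end{proof}

\begin{corollary}\label{cor:sandwich}
For rational $\eps\in(0,1)$, one can compute $N_0$ and a symmetric polytope $P$ spanning $V$, with algebraic vertices, such that
\[
(1-\eps)W_NP\subseteq Z_N\subseteq(1+\eps)W_NP\qquad\text{for all }N\ge N_0 .
\]
\end{corollary}

\begin{proof}
For $\zeta=1,\frac12,\frac14,\dots$, compute $N_0$ such that $W_N^{-1}Z_N$ is within $\zeta$ of $K$ for $N\ge N_0$, and put $P=W_{N_0}^{-1}Z_{N_0}$. Stop when $2\zeta(\cube\cap V)\subseteq\eps P$. This happens eventually, because $K$ is a neighborhood of $0$ in $V$. Then $|h_N-h_{N_0}|\le\eps h_{N_0}$ for all $N\ge N_0$, which is the claim.
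\end{proof}

\section{Sampling Methods}\label{sec:sampling}
We use deterministic samples of the group $\Theta$ to obtain termination, and random samples of the time axis to obtain polynomial running time.

\subsection{Sampling the rotation}
\begin{proposition}\label{prop:phase}
Consider a continuous system satisfying Assumption~\ref{as:cont}, and rationals $0<l<l'\le1$. Put $\eps=(l'-l)/6$ and $\lambda=(l+l')/2$. Take $N_0,P$ from Corollary~\ref{cor:sandwich}, and define
\[
X_N(g)=C^Ng\,\cS+\lambda W_N(g)P .
\]
One can compute a rational $\eta>0$ such that, whenever $N\ge N_0$, $g\in\Theta$ and $\|g-D^N\|\le\eta$,
\[
\cR_N(l)\subseteq X_N(g)\subseteq\cR_N(l').
\]
\end{proposition}

\begin{proof}
On $E'$ the group $\Theta$ acts as a finite group, which we can list. So for $\eta$ below a computable bound, $g$ and $D^N$ agree on $E'$. By Assumption~\ref{as:cont}, for every $x\in\cS$ the vector $(g-D^N)x$ then lies in $E\subseteq V$ and has norm $O(\eta)$.

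The map $W_N^{-1}C^N$ equals $C^N$ on $V_s$, $e^LW_N^{-1}$ on $V_c$, and $D^{-N}$ on $V_u$. Its norm on $V$ is therefore $O(1)$. Also $W_N^{-1}W_N(g)=I+O(\eta)$, since this map is the identity on $V_s\oplus V_c$ and $D^{-N}g$ on $V_u$. The polytope $P$ is a known neighborhood of $0$ in $V$. Hence we can choose $\eta$, independently of $N$, so that with $P_N=W_NP$,
\[
C^Ngx-A^Nx\in\eps P_N\quad(x\in\cS),\qquad (1-\eps)P_N\subseteq W_N(g)P\subseteq(1+\eps)P_N .
\]
We have $l+2\eps\le\lambda(1-\eps)$ and $\lambda+2\eps\le l'(1-\eps)$. Since $P_N$ is symmetric and convex, Corollary~\ref{cor:sandwich} gives
\[
\cR_N(l)\subseteq C^Ng\,\cS+(l+2\eps)P_N\subseteq X_N(g)
\subseteq A^N\cS+(\lambda+2\eps)P_N\subseteq\cR_N(l').\qedhere
\]
\end{proof}

The next proposition supplies the stopping rule.

\begin{proposition}\label{prop:horizon}
In the setting of Proposition~\ref{prop:phase}, let $k\in\naturals$. One can compute $N_*$ with the following property. If $\cR_N(l)$ meets $\cT$ for some $N\ge k$, then $\cR_{N'}(l')$ meets $\cT$ for some $k\le N'\le N_*$.
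\end{proposition}

\begin{proof}
Take $\eta$ from Proposition~\ref{prop:phase}, and fix $i<Q(\eta)$. Treat the entries of $C^N$ and $W_N(D^i)$ as free variables. Quantifier elimination turns the condition
\begin{equation}\label{eq:test}
X_N(D^i)\cap\cT\ne\emptyset
\end{equation}
into a fixed Boolean combination of sign conditions on polynomials in these entries.

The eigenvalues of $C$ are nonnegative. So for $N\ge n$ each entry, and hence each of the polynomials, is a finite sum of terms $cN^a\rho^N$, where $a\in\naturals$, and $c$ and $\rho>0$ are real algebraic. After like terms are collected, such a sum is either identically zero or dominated by the term with the lexicographically largest $(\rho,a)$. The ratios of the other terms to this one tend to zero at a computable rate. We can thus compute $N_1\ge\max(N_0,n,k)$ such that, for each $i<Q(\eta)$, the truth value of \eqref{eq:test} is the same for all $N\ge N_1$.

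Every tail of $D^t$ is dense in $\Theta$. So for each $i<Q(\eta)$, enumeration finds $t_i\ge N_1$ with $\|D^{t_i}-D^i\|\le\eta$. Let $N_*=\max_it_i$.

Suppose $\cR_N(l)$ meets $\cT$, with $N\ge k$. If $N<N_1$, take $N'=N$. Otherwise use \eqref{eq:net} to choose $i$ with $\|D^N-D^i\|\le\eta$. By Proposition~\ref{prop:phase}, condition \eqref{eq:test} holds at $N$. It therefore holds at $t_i$, and the same proposition shows that $\cR_{t_i}(l')$ meets $\cT$.
\end{proof}

\subsection{Sampling the time axis}
We next approximate $K_s$. For $p$ in the dual space of $V_s$, let $f_t(p)=\|pA^tB_s\|_1$. The support function $h_s=\sum_{t\ge0}f_t$ of $K_s$ is a norm on this space. The following lemma is a half-line analogue of the inequality in~\cite{BE}.

\begin{lemma}\label{lem:sens}
For all $p$ and $t\ge0$, we have $f_t(p)\le n\,h_s(p)/(t+1)$.
\end{lemma}

\begin{proof}
Let $d=\dim V_s$, which we may assume positive, and $\sigma_t=\max\{f_t(p):h_s(p)\le1\}$. Since $f_{t+1}(p)=f_t(pA)$ and $h_s(pA)\le h_s(p)$, the sequence $\sigma_t$ is nonincreasing. Choose $p_1,\dots,p_d$ in the unit ball of $h_s$ with the largest absolute determinant (an Auerbach basis). By Cramer's rule, every point of the ball has coordinates in $[-1,1]$ in this basis. Hence $\sigma_t\le\sum_if_t(p_i)$. Summing over time gives $(t+1)\sigma_t\le\sum_{r\ge0}\sigma_r\le d\le n$.
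\end{proof}

\begin{proposition}\label{prop:times}
Let $\eps,\delta\in(0,1)$, and let the positive integers $J,M$ satisfy
\[
\sum_{t\ge2^J-1}f_t\le\frac\eps4h_s,\qquad
M\ge\frac{48n}{\eps^2}\Bigl(n\ln\frac{12}\eps+\ln\frac2\delta\Bigr).
\]
For $0\le j<J$ and $1\le i\le M$, draw $t_{ij}$ independently and uniformly from $\{2^j-1,\dots,2^{j+1}-2\}$. Let $Y$ be the matrix whose column blocks are $2^jM^{-1}A^{t_{ij}}B_s$. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
(1-\eps)K_s\subseteq\{Yv:\|v\|\le1\}\subseteq(1+\eps)K_s .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $V_s\ne\{0\}$. Put $\zeta=\eps/4$ and $\hat h(p)=\|pY\|_1$, and fix $p$ with $h_s(p)=1$. Then $\hat h(p)$ is the sum of the independent variables $2^jM^{-1}f_{t_{ij}}(p)$, which lie in $[0,n/M]$ by Lemma~\ref{lem:sens}. Its mean lies in $[1-\zeta,1]$, so its variance is at most $n/M$. Bernstein's inequality gives
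\[
\Pr\bigl(|\hat h(p)-1|>2\zeta\bigr)\le2\exp\bigl(-\zeta^2M/(3n)\bigr).
\]
The unit sphere of $h_s$ has a $\zeta$-net, in that norm, with at most $(3/\zeta)^n$ points. So with probability at least $1-\delta$ we have $|\hat h-1|\le2\zeta$ on the net. In that case the maximum $a$ of the seminorm $\hat h$ on the sphere satisfies $a\le1+2\zeta+\zeta a$, whence $a\le1+4\zeta\le2$. Its minimum is at least $1-2\zeta-\zeta a\ge1-4\zeta$. These bounds on support functions are equivalent to \eqref{eq:good}.
\end{proof}

\section{Algorithms for Resolution-Complete Safety Falsification}\label{sec:alg}
We describe the algorithms first and prove their guarantees in Section~\ref{sec:proofs}. Throughout, $l'=(1+l)/2$.

\subsection{Construction of trajectories within a location}
The procedure \texttt{Link}$(q,X,X',k)$ looks for a sequence of steps in location $q$, of amplitude $l'$, from a point of $X$ to a point of $X'$. In a free location or a continuous system, it computes $N_*$ from Proposition~\ref{prop:horizon} with initial set $X$ and unsafe set $X'$, and tries the lengths $k,\dots,N_*$. In a confined location it tries length $1$ only. Each trial is a semialgebraic feasibility problem, and a successful one yields algebraic states and inputs.

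\subsection{Cell Search}
This algorithm applies under Assumption~\ref{as:hyb}. A location of both types is treated as free.

\textbf{Preprocessing step:} We first make each confined invariant bounded. Every stay in a location $q$ starts in an initial set or a guard, and these are bounded. A geometric series therefore gives a computable bound on the stable component of the state during the stay. If $A_q$ is stable, this bounds the state. Suppose instead that $\cT_q$ is bounded and $A_q$ has no eigenvalue of modulus $1$. Every stay in $q$ on a counter example then also ends in a bounded set, and the same argument, run backward, bounds the unstable component. In both cases we can intersect $\cI_q$ with a computable cube without changing the set of counter examples. We then intersect $\cS_q$ and $\cT_q$ with $\cI_q$, and $\cG_{qq'}$ with $\cI_q\cap\cI_{q'}$.

\textbf{Data structure:} Let $\Omega$ be a cube containing all initial sets, guards and confined invariants. Let $\Gamma_q^+$ be a rational right inverse of $\Gamma_q$. Partition $\Omega$ into finitely many nonempty semialgebraic \emph{cells} of diameter at most $(1-l')/\max_q\|\Gamma_q^+\|$. Refine the partition so that each cell is contained in, or disjoint from, each of the sets $\cS_q,\cI_q,\cT_q,\cG_{qq'}$. The algorithm marks pairs $(q,\xi)$ of a location and a cell, and records the reason for each mark.

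\textbf{Initialization step:} Mark $(q,\xi)$ whenever $\xi\subseteq\cS_q$. Process each marked pair $(q,\xi)$ once, by the next three steps.

\textbf{Exploration step:} For each cell $\xi'\subseteq\cI_q$, mark $(q,\xi')$ if \texttt{Link}$(q,\xi,\xi',k_q)$ succeeds.

\textbf{Discrete transition step:} Mark $(q',\xi)$ whenever $\xi\subseteq\cG_{qq'}$.

\textbf{Unsafety check:} Report a violation if $\xi\subseteq\cT_q$, or if $q$ is free and \texttt{Link}$(q,\xi,\cT_q,0)$ succeeds.

\textbf{Termination criterion:} If all marked pairs have been processed without a violation, report $\cR(l)\cap\cT=\emptyset$.

\subsection{Sampled LP}
This algorithm applies to a continuous system with $\cS=\{0\}$ and a polyhedron $\cT$ given by non-strict rational inequalities, where $\cT$ is bounded or $A$ is stable. Let $b$ be the bit length of $(A,B,\cT,l)$, and let $\delta\in(0,1)$ be the permitted error probability. Each $\poly$ below is a fixed polynomial. Put $\eps=(1-l)/8$.

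\textbf{Initialization step:} If $V=\{0\}$, test whether $0\in\cT$ and stop. Otherwise restrict the system and $\cT$ to $V$, using a basis of columns of $\Gamma=[B\;\cdots\;A^{n-1}B]$. We may thus assume $V=\reals^n$. Let $\Pi$ be the projection on $V_s$ along $V_c\oplus V_u$. Put $\beta=1/\|\Gamma^+\|$, where $\Gamma^+=\Gamma^{\mathsf T}(\Gamma\Gamma^{\mathsf T})^{-1}$. Since $\beta\cube\subseteq Z_n$ and $\Pi Z_n\subseteq K_s$,
\begin{equation}\label{eq:ball}
\beta\cube\cap V_s\subseteq K_s .
\end{equation}
Lemma~\ref{lem:time} below provides $\Lambda=2^{\poly(b)}$ such that
\begin{equation}\label{eq:decay}
\|A^t\Pi\|\le\Lambda(1-1/\Lambda)^t\qquad(t\ge0).
\end{equation}
If $A$ is stable, intersect $\cT$ with the cube $\|B\|\Lambda^2\cube$, which contains $\cR(1)$. In all cases, $\cT$ now lies in a cube $2^{\poly(b)}\cube$.

\textbf{Sampling step:} Take $J=\poly(b)$ with $\|B\|\Lambda^2(1-1/\Lambda)^{2^J-1}\le\eps\beta/4$. By \eqref{eq:ball} and \eqref{eq:decay}, this $J$ meets the condition of Proposition~\ref{prop:times}. Draw the times $t_{ij}$ as in that proposition, with $M$ within a constant factor of its lower bound. Compute rational matrices $\tilde\Pi,\tilde Y$ such that
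\begin{equation}\label{eq:round}
\|(\tilde\Pi-\Pi)x\|+\|(\tilde Y-Y)v\|\le\eps\beta\qquad(x\in\cT,\ \|v\|\le1).
\end{equation}

\textbf{Unsafety check:} Solve the linear feasibility problem
\begin{equation}\label{eq:lp}
x\in\cT,\qquad\|v\|\le l',\qquad\|\tilde\Pi x-\tilde Yv\|\le\eps\beta .
\end{equation}
If it has a solution, return $x$ as a reachable unsafe state. Otherwise report $\cR(l)\cap\cT=\emptyset$. Only the final state is returned, since a trajectory that reaches it may need exponentially many steps.

\subsection{Resolution completeness}\label{sec:proofs}
Three lemmas lead to the main theorem. The first concerns Cell Search and the other two concern Sampled LP.

\begin{lemma}\label{lem:cells}
Under Assumption~\ref{as:hyb}, Cell Search terminates. If it reports a violation, a counter example can be computed. If $\cR(l)$ meets $\cT$, it reports a violation.
\end{lemma}

\begin{proof}
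In a free location we have $V=\reals^n$, and cells are bounded. So Assumption~\ref{as:cont} holds in every call of \texttt{Link} there. As there are finitely many pairs, the algorithm terminates.

We claim that every point of a marked pair $(q,\xi)$ ends a trajectory of amplitude $1$ whose last stay has no steps or at least $k_q$ steps. This is clear for the initialization step and is preserved by discrete transitions. Suppose \texttt{Link} finds at least $k_q$ steps from a point of $\xi$ to $y\in\xi'$, and let $y'\in\xi'$. Add $\Gamma_q^+(y'-y)$ to the last $k_q$ inputs, stacked in reverse order. This moves the endpoint to $y'$ and raises the amplitude by at most $1-l'$. The invariant is respected, because a free location has none, while in a confined location the only new state is $y'\in\cI_q$. This proves the claim. A reported violation therefore gives a counter example, which we construct by following the marks backward.

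Now take a trajectory of amplitude $l$ that ends in $\cT$. Cut it at every jump, and at every step in a confined location. We show by induction that the start and all cut points lie in marked pairs. The start is covered by the initialization step, a jump by the discrete transition step, and a confined step by the exploration step. A free stay that ends in a jump ends in $\Omega$. It is either empty or has at least $k_q$ steps, and in the latter case \texttt{Link} succeeds by Proposition~\ref{prop:horizon}. Finally, if the last location is confined, the last marked cell lies in $\cT_q$. If it is free, Proposition~\ref{prop:horizon} with $k=0$ shows that the unsafety check succeeds at the cell where the last stay begins.
\end{proof}

\begin{lemma}\label{lem:time}
The bound \eqref{eq:decay} holds for some $\Lambda=2^{\poly(b)}$. Sampled LP runs in time polynomial in $b$, $1/(1-l)$ and $\log(1/\delta)$.
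\end{lemma}

\begin{proof}
By Cauchy's root bound, the nonzero eigenvalues of a rational matrix of bit length $\poly(b)$ have modulus between $2^{-\poly(b)}$ and $2^{\poly(b)}$. Apply this to $I-A\otimes A$ and $A\otimes I-I\otimes A$. For eigenvalues $\mu,\mu'$ of $A$, each of the numbers $1-|\mu|^2$ and $\mu-\mu'$ is then either zero or at least $2^{-\poly(b)}$ in modulus. The roots of a rational polynomial can be approximated in time polynomial in its bit length and the precision~\cite{Pan}. So we can identify the stable eigenvalues. We can also approximate the monic factors $\chi_s,\chi_o$ of the characteristic polynomial that carry the stable and the other eigenvalues. By the Cayley--Hamilton theorem on the two spectral subspaces,
\[
\Pi=\chi_o(A)\bigl(\chi_s(A)+\chi_o(A)\bigr)^{-1}.
\]
The determinant of the inverted matrix is a product of at most $n^2$ nonzero eigenvalue differences. By Cramer's rule, $\|\Pi\|\le2^{\poly(b)}$, and $\Pi$ can be computed to $s$ bits in time $\poly(b,s)$.

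The spectral radius of $A\Pi$ is at most $1-2\gamma$ for some $\gamma=2^{-\poly(b)}$. On the circle $|z|=1-\gamma$ we have $|\det(zI-A\Pi)|\ge\gamma^n$, so the resolvent has norm at most $2^{\poly(b)}$ there. Cauchy's integral formula for $(A\Pi)^t=A^t\Pi$, $t\ge1$, now gives \eqref{eq:decay}.

For $t<2^J$, repeated squaring computes $A^t\Pi$ with at most $2J$ products. All exact intermediate powers have norm at most $\Lambda$. If two factors have error at most $e\le1$ and we round their product to accuracy $e$, the result has error at most $4\Lambda e$. Thus only $O(J\log\Lambda)$ bits of accuracy are lost, and \eqref{eq:round} is achieved in polynomial time. The program \eqref{eq:lp} has $n+JMm$ variables and polynomial bit length, so it is solved in polynomial time.
\end{proof}

\begin{lemma}\label{lem:lp}
Suppose \eqref{eq:good} holds. If $\cR(l)$ meets $\cT$, then \eqref{eq:lp} is feasible. Every solution of \eqref{eq:lp} has $x\in\cR(1)$.
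\end{lemma}

\begin{proof}
Let $x\in\cR(l)\cap\cT$. Then $\Pi x\in lK_s\subseteq l'(1-\eps)K_s$. By \eqref{eq:good}, $\Pi x=Yv$ for some $v$ with $\|v\|\le l'$. By \eqref{eq:round}, the pair $(x,v)$ solves \eqref{eq:lp}.

Conversely, let $(x,v)$ be a solution. The vector $\Pi x-Yv$ lies in $V_s$ and has norm at most $2\eps\beta$. By \eqref{eq:good} and \eqref{eq:ball}, $\Pi x\in(l'+3\eps)K_s\subseteq(1-\eps)K$. The definition of $W_N$ gives $W_N^{-1}x\to\Pi x$. So by Proposition~\ref{prop:shape}, for all large $N$,
\[
W_N^{-1}x\in(1-\eps/2)K\subseteq W_N^{-1}Z_N .
\]
Hence $x\in Z_N\subseteq\cR(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a deterministic resolution-complete algorithm for continuous systems satisfying Assumption~\ref{as:cont}. These include all controllable pairs $(A,B)$ with bounded semialgebraic $\cS$ and arbitrary semialgebraic $\cT$.
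\item[(b)] Cell Search is a deterministic resolution-complete algorithm for hybrid systems satisfying Assumption~\ref{as:hyb}.
\item[(c)] Consider a continuous system with $\cS=\{0\}$ and a rational polyhedron $\cT$, where $\cT$ is bounded or $A$ is stable. In time polynomial in $b$, $1/(1-l)$ and $\log(1/\delta)$, Sampled LP returns a rational state claimed to lie in $\cR(1)\cap\cT$, or claims that $\cR(l)\cap\cT=\emptyset$. The claim is correct with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), call \texttt{Link} with $X=\cS$, $X'=\cT$ and $k=0$. Success gives a counter example. Failure implies $\cR(l)\cap\cT=\emptyset$ by Proposition~\ref{prop:horizon}. Part (b) is Lemma~\ref{lem:cells}. Part (c) follows from Proposition~\ref{prop:times} and Lemmas~\ref{lem:time} and~\ref{lem:lp}.
\end{proof}

\begin{corollary}
Let $l^*$ be the infimum of the $l\in(0,1]$ for which $\cR(l)$ meets $\cT$, or $1$ if there is none. In cases (a) and (b), $l^*$ can be computed to any given accuracy.
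\end{corollary}

\begin{proof}
For rationals $0<a<a'\le1$, multiply the input matrices by $a'$ and take $l=a/a'$. The answer proves $l^*\le a'$ or $l^*\ge a$. Repeated trisection of $[0,1]$ then locates $l^*$.
\end{proof}

\section{Limits of Resolution Completeness}\label{sec:limits}
We now show that none of the three conditions on locations in Assumption~\ref{as:hyb} can simply be omitted. These are full actuation under an invariant, the dwell time, and the boundedness condition for confined locations.

\begin{proposition}\label{prop:undec}
None of the following classes has a resolution-complete algorithm, even when all initial sets and guards are polytopes.
\begin{enumerate}
\item[(i)] Every $A_q$ is stable, $\rank\Gamma_q=n$, and the invariants and unsafe sets are polyhedra.
\item[(ii)] Every pair $(A_q,B_q)$ is stable and controllable, $k_q=1$, $\cI_q=\reals^n$, and the unsafe sets are polyhedra.
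\item[(iii)] There is one location, $A$ is unipotent, $\rank B=n$, $\cS=\{0\}$, $\cI$ is a polyhedral cone, and $\cT$ is semialgebraic.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we map positive instances of an undecidable problem to systems that are unsafe at every positive amplitude, and negative instances to systems that are safe at amplitude $1$.

(i) Take an instance $(\alpha_i,\omega_i)_{i\le r}$ of Post's correspondence problem~\cite{Post}, with nonempty words over the digits $1,2$. Write $[\alpha]$ for the decimal fraction $0.\alpha$. Put $e=(0,0,1)$ and
\[
F_i(a_1,a_2,a_3)=\bigl(10^{-|\alpha_i|}a_1+[\alpha_i]a_3,\ 10^{-|\omega_i|}a_2+[\omega_i]a_3,\ a_3\bigr).
\]
These maps preserve $[0,1]^3$. The instance is solvable exactly when a nonempty product of them sends $e$ into the plane $a_1=a_2$.

Use states $(z_0,z_1,w)\in\reals^3\times\reals^3\times\reals^6$ and locations $(i,\sigma)$ with $\sigma\in\{0,1\}$. A step in $(i,\sigma)$ replaces $(z_\sigma,z_{1-\sigma})$ by $(z_\sigma/2,F_iz_\sigma)+w$, and $w$ by $u$. This is stable, and controllable in $k_q=2$ steps. The invariant is $w=0$, the initial state is $(F_ie,F_ie,0)$, and the guard to each location $(j,1-\sigma)$ is $[0,1]^6\times\{0\}$. The part of this guard where $z_{1-\sigma}$ has equal first two coordinates also leads to a final location. That location copies the dynamics of any other, has no invariant, and is entirely unsafe. No other state is unsafe.

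Before the final jump, each of $z_0,z_1$ is a positive multiple of the image of $e$ under a nonempty product. Up to a positive factor, every such image can be produced with zero input. So the final location is reachable exactly when the instance is solvable.

(ii) In the same system, remove the invariants and set $k_q=1$. Add two coordinates with new inputs $v_0,v_1$, evolving in $(i,\sigma)$ by $c_\sigma^+=v_\sigma$ and $c_{1-\sigma}^+=c_\sigma+v_{1-\sigma}$. Stability and controllability are preserved. Start with $(c_\sigma,c_{1-\sigma})=(3,0)$, and require $(c_\sigma,c_{1-\sigma})=(0,3)$ in every outgoing guard. One step with zero input meets this requirement, whereas two or more steps give $|c_{1-\sigma}|\le2$. So every completed stay has exactly one step and begins with $w=0$. The argument of (i) applies.

(iii) We reduce from the existence of a root in $\naturals^r$ of an integer polynomial $f$ of degree $d\ge1$~\cite{Mat}. As in~\cite{KKOW}, integrality will come from discrete time. Use states $x=(x_0,y,z)\in\reals^{1+2r}$ and the map $F(x_0,y,z)=(x_0,\,y+x_0\mathbf1,\,z+y)$. Let $A=B=F^{-1}$, so that $x(t)=Fx(t+1)-u(t)$, and let $\cI=\{z\ge0\}$. With coordinatewise products, put
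\[
x_{\kappa,\nu}=\kappa\bigl(1,\,-\nu,\,\nu(\nu+\mathbf1)/2\bigr),\qquad\text{so that}\quad Fx_{\kappa,\nu}=x_{\kappa,\nu-\mathbf1}.
\]
Let $a$ be the sum of the absolute values of the coefficients of $f$. Let $\cT$ consist of the points $x_{\kappa,\nu}$ with real $\nu\ge0$, $f(\nu)=0$ and $\kappa\ge5ad\rho^{d+3}$, where $\rho=1+\|\nu\|$.

Suppose $\nu\in\naturals^r$ is a root. Run backward from $x_{\kappa,\nu}\in\cT$ for $\|\nu\|$ steps with zero input. Products of two consecutive integers are nonnegative, so we stay in $\cI$, and at the end all coordinates are nonnegative. Continue backward with $u=\min(Fx,l)$, taken coordinatewise. The state stays nonnegative, and $x_0$, $y$ and $z$ reach zero in turn. Reversing time gives an unsafe trajectory of amplitude $l$.

Conversely, let a counter example end at $x(N)=x_{\kappa,\nu}$. The coordinate $x_0$ changes by at most $1$ per step, so $N\ge\kappa\ge\rho$. Fix $i$, and put $s=\lceil\nu_i\rceil\le\rho$ and $\tau=s-\nu_i$. Since $\|F^j\|\le(j+1)^2$, the state $x(N-s)$ is within $\rho^3$ of $x_{\kappa,\nu-s\mathbf1}$. The constraint $z_i\ge0$ at that time gives $\kappa\tau(1-\tau)/2\le\rho^3$. So $\nu$ is within $4\rho^3/\kappa$ of an integer point $\nu'\in[0,\rho]^r$. On this cube, $f$ has Lipschitz constant at most $ad\rho^d$. Hence $|f(\nu')|\le4/5$, and $\nu'$ is a root.
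\end{proof}

The systems in (ii) satisfy Assumptions~1 and~2 of~\cite{BF}. When they are unsafe, the reachable set in the final location has nonempty interior. So the obstruction also applies to the weaker guarantee used there. This is why we read~\cite[Theorem~1]{BF} as a statement about the $k$-step system.

\begin{remark}
Removing Assumption~\ref{as:cont} from Theorem~\ref{thm:main}(a) is equivalent to deciding whether the orbit of a rational point under a rational matrix meets a semialgebraic set. That problem is the case $B=0$ with one initial point. Conversely, Corollary~\ref{cor:sandwich} with $\eps=(1-l)/4$ gives
\[
\cR_N(l)\subseteq A^N\cS+\tfrac{1+l}2W_NP\subseteq\cR_N(1)\qquad(N\ge N_0).
\]
Whether $N\ge N_0$ and the middle set meets $\cT$ is a semialgebraic condition on $(A^N,N,1)$, and this sequence is an orbit of a rational linear map. Smaller $N$ are checked directly. The orbit problem contains the Positivity Problem for linear recurrences, which to our knowledge is open in general; see~\cite{HJ} for recent work on simple recurrences.
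\end{remark}

\section{Conclusions}\label{sec:concl}
Resolution completeness does not depend on stability. Under Assumption~\ref{as:cont} or~\ref{as:hyb}, any positive gap in amplitude gives a terminating search, even when the reachable and unsafe sets are unbounded. We have given no running-time bound for these two deterministic algorithms. For continuous systems that start at the origin, with a polyhedral unsafe set that is bounded unless the system is stable, random sampling of time steps gives polynomial running time. We do not know whether this sampling can be derandomized. We also leave open the case of fully actuated locations that are neither free nor confined, when both the invariant and the unsafe set are convex polyhedra.

\end{document}
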